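# Sharp growth rates for the worst case of a finite algorithm for regression with censored and non-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite algorithm that Rivero, Castillo, Zufiria and Valdés proposed for fitting a linear model with $m$ parameters and $w$ grouped observations. It is Newton's method with unit steps and restarts, applied to a strongly convex piecewise quadratic function. Its authors bound the number of iterations by the number of pieces, which is at most $3^w$. We show that little more can be said in the worst case over samples and initial points. For each fixed $m\geqslant2$, the maximum number of iterations is $\Theta(w^m)$, the order of the maximum number of pieces. For $m\geqslant w$ it is $3^{w-O(\log w)}$, and it is $2^{w-O(\log w)}$ if only right censoring is allowed. The runs that we construct reach the estimate without any restart. The base 3 comes from a chain of interval-censored observations on which each iteration performs a long division by 2 in ternary notation.

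*Keywords:* Global dynamics; Censored data; Regression; Semismooth Newton method; Worst-case complexity

## 1. Introduction

This paper concerns the number of iterations needed by a finite algorithm that fits a linear model when some responses are only known to lie in intervals.

Rivero et al. [12] estimate the parameters by alternating a modal imputation with ordinary least squares. They show that the $w$ grouped observations divide the parameter space $\mathbb R^m$ into $r\leqslant3^w$ regions, and that the iteration is affine on each one. Under a rank condition, it converges to a unique point. They also propose an *alternative algorithm*, which jumps from a region to the fixed point of the corresponding affine map and restarts if a region recurs. This takes at most $r$ iterations. In their numerical example it takes two or three, so one may hope for a much better general bound.

Between restarts, the alternative algorithm is a semismooth Newton method. For right-censored data it is the primal-dual active set, or Newton-min, method for a symmetric positive definite linear complementarity problem [7]. That method can cycle [2], even in the symmetric positive definite case [1]. Dussault et al. [3] gave a linear lower bound for a globalised version. The classical exponential examples of Murty [10] and Fathi [4] concern methods that exchange one index at a time. For simultaneous exchanges, Schurr and Szabó [13] proved an exponential bound with base $\sqrt2$ on abstract cubes, and Fearnley [5] proved an exponential bound for policy iteration. Neither result concerns least squares problems. We know of no earlier lower bound for the present method with the optimal base, or with the optimal exponent in a fixed dimension $m\geqslant 2$.

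Our contribution is to obtain both. Let $N(m,w)$ be the maximum number of iterations over all samples satisfying the rank condition and all choices of initial and restart points. We prove that

$$\Big(\frac{w}{6m}\Big)^m\leqslant N(m,w)\leqslant\Big(\frac{2ew}{m}\Big)^m\qquad(m\geqslant2,\ w\geqslant22m)$$

and

$$3^{\,w-54\log_2w-92}\leqslant N(m,w)\leqslant3^w\qquad(m\geqslant w\geqslant600).$$

The upper bounds merely count regions. Thus the algorithm can be as slow as an exhaustive search, up to a constant factor for fixed $m$ and a polynomial factor for $m\geqslant w$. The covariates are arbitrary real vectors, as in [12], and no intercept is imposed.

Some ingredients have precedents. Our triangular chains descend from the examples of Klee and Minty [9] and Murty [10]. Graded weights are a standard way of making a symmetric network act like a directed one [11], and circuits driven by a clock appear in [6]. The arithmetic of our registers is that of feedback with carry [8]. We add three things: a way of programming Newton's method near a short cycle, a memory holding a full ternary digit per observation, and a counter that exhausts this memory with logarithmic overhead.

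Section 2 recalls the model and the algorithm. Section 3 shows how to impose prescribed dynamics on the iterates. Section 4 treats a fixed number of parameters, and Section 5 proves the exponential bounds. Section 6 gives a numerical illustration, and Section 7 contains some final comments.

## 2. The model and the alternative algorithm

A *sample* for the model $z_i=x_i^\top a+\text{error}$, $a\in\mathbb R^m$, consists of exact observations, indexed by $I^{ng}$, and $w$ grouped observations, indexed by $I^g$. For $i\in I^g$ we only know that $z_i\in(l_i,u_i]$. The observation is *right-censored* if $u_i=\infty$. As in [12], every sample is required to satisfy the rank condition

$$E=\sum_{i\in I^{ng}}x_ix_i^\top\succ0 .$$

We write $X$ for the full design matrix, and $\kappa$ for the least number such that $X^\top X\preceq\kappa E$. The symbol $[\,\cdot\,]$ around a statement denotes its truth value, 0 or 1.

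Each $i\in I^g$ assigns to $a$ the *digit* 0, 1 or 2, according as $x_i^\top a\leqslant l_i$, $l_i<x_i^\top a\leqslant u_i$ or $x_i^\top a>u_i$. The *regions* are the classes of points with the same digits. Their number $r$ is at most $3^w$, and at most $2^w$ under right censoring. For $w\geqslant m$, also

$$r\leqslant\sum_{j\leqslant m}\binom{2w}{j}\leqslant\Big(\frac{2ew}m\Big)^m. \tag{1}$$

To see this, choose a point in each region and raise all endpoints slightly. The chosen points then lie in different open cells of an arrangement of at most $2w$ hyperplanes.

The *objective* of the sample is the continuously differentiable, strongly convex function

$$F(a)=\frac12\sum_{i\in I^{ng}}(x_i^\top a-z_i)^2+\frac12\sum_{i\in I^g}\operatorname{dist}\big(x_i^\top a,(l_i,u_i]\big)^2 .$$

We will specify samples through their objectives. Let $\ell$ be affine, $\gamma>0$ and $I$ an interval. After absorbing $\sqrt\gamma$ and possibly a sign into the data, the terms

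$$\tfrac\gamma2\,\ell(a)^2,\qquad\tfrac\gamma2\,\ell(a)_+^2,\qquad\tfrac\gamma2\operatorname{dist}(\ell(a),I)^2$$

represent one exact, one right-censored and one grouped observation, respectively.

The modal iteration of [12] is $a\mapsto a-(X^\top X)^{-1}\nabla F(a)$, and its limit $\hat a$ is the minimiser of $F$. Let $F_a$ be the quadratic polynomial obtained by freezing the digits of $a$. That is, observation $i$ is treated as exact with response $l_i$ if its digit is 0, as exact with response $u_i$ if its digit is 2, and is dropped otherwise. The fixed point associated with the region of $a$ is

$$\mathcal N(a)=\operatorname{argmin}F_a .$$

An iteration of the alternative algorithm labels the region of $a$ and computes $\mathcal N(a)$. If this point lies in the same region, it equals $\hat a$ and the algorithm stops. If it lies in an unlabelled region, the algorithm continues from it. Otherwise the algorithm restarts in some unlabelled region.

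A *run of length* $L$ is a sequence $a_{k+1}=\mathcal N(a_k)$ that first reaches $\hat a$ at $k=L$. The points $a_0,\dots,a_{L-1}$ then lie in different regions, since a repetition would give an earlier arrival at $\hat a$. Started at $a_0$, the algorithm therefore performs at least $L$ iterations and never restarts.

## 3. Forced systems along a cycle

In this section we build a cycle of $\mathcal N$ and add observations of small weight whose boundaries pass near its points. A small displacement of an iterate decides whether such an observation is active. Its residual, however, is evaluated at the next iterate, which is far away. This lets us prescribe how each displacement determines the next.

Identify $\mathbb R^2$ isometrically with the plane $\xi_0+\xi_1+\xi_2=1$ of $\mathbb R^3$, placing the origin at $(\frac13,\frac13,\frac13)$. Let $p_0,p_1,p_2$ correspond to the three unit vectors. With the index $t$ taken modulo 3, define

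$$\Phi(\xi)=\frac12\sum_{t=0}^2\Big\{\xi_t^2+(18\xi_t+2\xi_{t+1}-\xi_{t+2})_+^2+(27\xi_t-\xi_{t+1}-27\xi_{t+2})_+^2\Big\}.$$

This sample has two parameters and six right-censored observations.

**Lemma 1.** *The minimiser of $\Phi$ is the origin. Each $p_t$ is interior to its region, and $\mathcal N(p_t)=p_{t+1}$. The vector $v_0=\nabla\Phi_{p_0}(0)$ satisfies*

$$v_0^\top p_0>\max\{0,\ v_0^\top p_1,\ v_0^\top p_2\}. \tag{2}$$

**Proof.** The first claim follows from cyclic symmetry. None of the six linear forms vanishes at $p_0$, and the positive ones have coefficients $(18,2,-1)$, $(2,-1,18)$ and $(27,-1,-27)$. Computed in $\mathbb R^3$, the gradient of $\Phi_{p_0}$ at $p_1$ is

$$(0,1,0)+2(18,2,-1)-(2,-1,18)-(27,-1,-27)=(7,7,7),$$

which is normal to the plane. Hence $\mathcal N(p_0)=p_1$, and symmetry gives the other two steps. At $(\frac13,\frac13,\frac13)$ the same gradient equals $(118,7,117)$. Its first coordinate is the strictly largest, which gives (2). □

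Let $H_t$ be the Hessian of $\Phi$ at $p_t$. We write points of $\mathbb R^m=\mathbb R^2\times\mathbb R^{m-2}$ as $d=(d^\xi,d^y)$, and identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$.

A *forced system* consists of the objective $\Psi$ of a sample on $\mathbb R^{m-2}$ (absent if $m=2$) and three finite sums

$$f_t(d)=\sum_jh_{tj}(x_{tj}^\top d)\,x_{tj},\qquad t=0,1,2.$$

Here the $x_{tj}\in\mathbb R^m$ are arbitrary, and the $h_{tj}$ are arbitrary real step functions with finitely many jumps. At time $k$ the *phase* is $t=k\bmod3$, and the next state is defined by

$$\Big(H_t\,d_{k+1}^\xi,\ \nabla\Psi_{d_k^y}(d_{k+1}^y)\Big)=f_t(d_k). \tag{3}$$

An orbit is *regular* if no step function is evaluated at a jump and no $d_k^y$ lies on a boundary hyperplane of $\Psi$. Since (3) has finitely many possible outcomes, the sequence $(k\bmod3,d_k)$ is eventually periodic. Its least eventual period is the *period* of the orbit.

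**Theorem 1.** *Assume that a forced system in $\mathbb R^m$ has a regular orbit of period $P$. Let $J$ be its total number of jumps, and $n$ the number of grouped observations of $\Psi$. Then, for every $w\geqslant n+J+11$, some sample with $m$ parameters and $w$ grouped observations has a run of length $P+1$.*

*Its grouped observations are those of $\Psi$, with rescaled intervals, and $w-n$ right-censored ones. It satisfies $\kappa\leqslant\kappa(\Psi)+C_0$, where $C_0$ is an absolute constant and $\kappa(\Psi)=1$ if $m=2$.*

**Proof.** *Step 1: general position.* Keep only the periodic part of the orbit. Each of its points solves a nonsingular linear system (3). Hold the regions and the values of the step functions fixed, and move the vectors $x_{tj}$ slightly. The points move continuously, so by regularity they still form a regular orbit of period $P$. We may thus assume that

$$x_{tj}^\top(p_s-p_t)\neq0\qquad(s\ne t). \tag{4}$$

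*Step 2: marking the last point.* Choose a generic $x\in\mathbb R^m$. It satisfies (4) for $t=2$, it has $v_0^\top H_2^{-1}x^\xi\neq0$, and $x^\top d$ has a unique maximiser among the orbit points of phase 2. Since $3\mid P$, we can number the orbit $d_0,\dots,d_{P-1}$ so that this maximiser is $d_{P-1}$.

Add to $f_2$ the term $\Lambda[x^\top d>\theta]x$, with $\theta$ just below $x^\top d_{P-1}$. This leaves $d_0,\dots,d_{P-1}$ unchanged and adds $\Lambda H_2^{-1}x^\xi$ to $d_P^\xi$. For a suitable real $\Lambda$,

$$v_0^\top d_P>v_0^\top d_k\qquad(0\leqslant k<P). \tag{5}$$

There are now $J+1$ jumps.

*Step 3: one observation for each jump.* Away from its jumps, $f_t$ is a constant vector plus a sum of terms $\beta_g[x_g^\top d>\theta_g]x_g$. Here $g$ ranges over the set $G_t$ of jumps of phase $t$, and $\beta_g\neq0$. Replacing $(x_g,\theta_g)$ by $(-x_g,-\theta_g)$ changes such a term only by a constant vector. By (4), we can therefore arrange that

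$$\gamma_g=\frac{\beta_g}{x_g^\top(p_t-p_{t+1})}>0 .$$

For $a=(\xi,y)$ and $\varepsilon>0$, put

$$
\begin{aligned}
F(a)={}&\Phi(\xi)+\varepsilon^2\Psi(y/\varepsilon)+\frac\varepsilon2\sum_t(2\xi_t-1+\psi_t^\top y)_+^2\\
&+\frac\varepsilon2\sum_t\sum_{g\in G_t}\gamma_g\big(x_g^\top(a-p_t-\varepsilon\zeta_t)-\varepsilon\theta_g\big)_+^2 .
\end{aligned}
$$

The vectors $\psi_t\in\mathbb R^{m-2}$ and $\zeta_t\in\mathbb R^2$ will be chosen independently of $\varepsilon$. The term $\varepsilon^2\Psi(y/\varepsilon)$ is the sample $\Psi$ with its responses and intervals multiplied by $\varepsilon$.

Start at $a_0=p_0+\varepsilon(\zeta_0+d_0)$. We claim that, as $\varepsilon\to0$, the iterates of $\mathcal N$ satisfy

$$a_k=p_t+\varepsilon\big(\zeta_t+d_k+O(\varepsilon)\big),\qquad t=k\bmod3,\quad0\leqslant k\leqslant P. \tag{6}$$

Suppose that (6) holds for some $k<P$. For small $\varepsilon$, the pieces selected at $a_k$ are as follows.

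- The first two terms of $F$ use $\Phi_{p_t}$ and $\Psi_{d_k^y}$.
- Of the three terms involving the $\psi_s$, only the one with $s=t$ is active.
- A term $g\in G_t$ is active exactly when $x_g^\top d_k>\theta_g$.
- A term $g\in G_s$, $s\neq t$, is active exactly when $x_g^\top(p_t-p_s)>0$. This depends only on the phase.

Substitute $a_{k+1}=p_{t+1}+\varepsilon(\zeta_{t+1}+d)$ in the equation $\varepsilon^{-1}\nabla F_{a_k}(a_{k+1})=0$. An active term $g\in G_t$ contributes $-\beta_gx_g$ to leading order. The equation becomes

$$\Big(H_t(\zeta_{t+1}+d^\xi),\ \nabla\Psi_{d_k^y}(d^y)\Big)=f_t(d_k)+\chi_t+\varepsilon L_k(d), \tag{7}$$

where $L_k$ is affine and independent of $\varepsilon$. The vector $\chi_t$ depends on $k$ only through $t$, and does not involve the $\zeta_s$. Its $y$-part is $\psi_t$ plus a vector independent of all the $\psi_s$.

Choose $\psi_t$ so that $\chi_t^y=0$, and set $\zeta_{t+1}=H_t^{-1}\chi_t^\xi$. Then (7) is an $O(\varepsilon)$ perturbation of the nonsingular system (3). This proves (6) by induction.

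*Step 4: reaching the estimate.* The functions $F$ are strongly convex uniformly in $\varepsilon$, and $\nabla F(0)=O(\varepsilon)$. Their minimisers thus satisfy $\hat a=O(\varepsilon)$. Since $a_P\to p_0$, it follows that

$$v:=\nabla F_{a_P}(\hat a)\longrightarrow v_0 .$$

For small $\varepsilon$, the number $v^\top a_P$ exceeds $v^\top\hat a$ and every $v^\top a_k$ with $k<P$. For $\hat a$ and for phases 1 and 2, this follows from (2). For phase 0, it follows from (5), because $\varepsilon^{-1}v^\top(a_P-a_k)\to v_0^\top(d_P-d_k)$.

Take $\theta$ below $v^\top a_P$ and above all these other numbers, and add the observation

$$\frac{(v^\top a-\theta)_+^2}{2(\theta-v^\top\hat a)} .$$

It is inactive at $a_0,\dots,a_{P-1}$ and near $\hat a$, so neither $a_0,\dots,a_P$ nor the minimiser changes. It is active at $a_P$, and the gradient at $\hat a$ of the new quadratic piece is $v-v=0$. Hence $a_{P+1}=\hat a$. By (6), no earlier iterate equals $\hat a$.

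We have used $n+6+3+(J+1)+1=n+J+11$ grouped observations. The matrix $E$ is block diagonal and independent of $\varepsilon$. As $\varepsilon\to0$, the covariates of the observations of weight $O(\varepsilon)$ tend to zero. Since $\theta\to v_0^\top p_0$, the last covariate tends to a vector of $\mathbb R^2$ depending only on $\Phi$. So $X^\top X$ has a block diagonal limit, and $\kappa$ tends to the maximum of $\kappa(\Psi)$ and an absolute constant.

Finally, to reach exactly $w$ grouped observations, add right-censored ones of arbitrarily small weight that are inactive along the run. □

## 4. The worst case with a fixed number of parameters

We first let each coordinate of a forced system carry one digit of a counter with a large base.

**Lemma 2.** *For all integers $m,K\geqslant2$, some forced system in $\mathbb R^m$ with $\Psi(y)=\frac12\|y\|^2$ and at most $m(3K+2)$ jumps has a regular orbit of period at least $K^m$.*

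**Proof.** Put $A_t=H_t\oplus I_{m-2}$. For each phase we use $m$ vectors $x_{tj}$, the rows of an invertible matrix $V_t$. In the variables $s_k=V_td_k$, system (3) reads

$$s_{k+1}=W_t\,h_t(s_k),\qquad W_t=V_{t+1}A_t^{-1}V_t^\top,$$

where $h_t$ acts on each coordinate separately.

By simultaneous diagonalisation, choose $V_0$ such that $V_0A_0^{-1}V_0^\top=I$ and $D=V_0A_1^{-1}V_0^\top$ is diagonal. Write $V_0A_2^{-1}V_0^\top=(U^\top U)^{-1}$, with $U$ upper triangular. Let $B$ be lower bidiagonal, with $K+1$ on the diagonal and 1 below it. Taking $V_1=BV_0$ and $V_2=UV_0$, we obtain

$$W_0=B,\qquad W_1=UDB^\top,\qquad W_2=U^{-1}.$$

Both $W_1$ and $W_2$ are invertible and upper triangular.

Consider the following counter on $\{0,\dots,K\}^m$, with the convention $c_0=K$:

$$c_j'=(c_j\bmod K)+[c_{j-1}=K],\qquad j=1,\dots,m.$$

Start it at zero. By induction on $j$, we have $c_j=K$ exactly at the rounds $iK^j+j-1$, $i\geqslant1$. Its eventual period is therefore a multiple of $K^m$.

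For $j\geqslant2$, the integer $(Bc)_j=(K+1)c_j+c_{j-1}$ determines $c_j'$. As this integer increases, $c_j'$ changes $K+2$ times: once for each value of $c_j$, when $c_{j-1}$ reaches $K$, and once when $c_j$ reaches $K$. For $j=1$, at most $K$ changes occur. Thus, for any $\eta>0$, step functions with at most $K+2$ jumps each give

$$h_1(Bc)=(\eta^jc_j')_j .$$

If $W$ is invertible and upper triangular, the $j$th coordinate of $W(\eta^ic_i)_i$ is $\eta^j(W_{jj}c_j+O(\eta))$. For small $\eta$, a step function with $K$ jumps recovers $c_j$ from it. So we can choose $h_2$ and $h_0$ such that, for every $c$,

$$h_2\big(W_1(\eta^ic_i)_i\big)=(\eta^ic_i)_i,\qquad h_0\big(W_2(\eta^ic_i)_i\big)=c .$$

All jumps can be placed away from the finitely many arguments that occur. Starting at $s_0=0$, every three steps then perform one round of the counter. □

**Theorem 2.** *Let $m\geqslant2$ and $w\geqslant22m$. Some sample with $m$ parameters and $w$ grouped observations, all right-censored, has a run of length at least $(w/6m)^m$ and satisfies $\kappa\leqslant C_0+1$. In particular, $N(m,w)=\Theta(w^m)$ for each fixed $m\geqslant2$.*

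**Proof.** Take $K=\lceil w/(6m)\rceil$. Then $m(3K+2)+11\leqslant w/2+5m+11\leqslant w$, so Theorem 1 applies to the system of Lemma 2. The upper bound is (1). □

## 5. The worst case with many parameters

To approach $3^w$, almost every observation must store a full ternary digit at almost every iteration. We first construct a memory with this property. We then connect it to a small controller and make it count.

**Lemma 3.** *Let $q\in\{2,3\}$ and $\nu\geqslant1$, with $\nu$ a power of two if $q=2$. Put $Q=q^\nu$. There are a vector $\mu\in\mathbb R^\nu$ and a sample $\Gamma$ on $\mathbb R^\nu$ with $\nu$ grouped observations, whose regions can be numbered $Z=0,\dots,Q-1$ so that the following holds. Let $\Gamma_Z$ be the quadratic piece of region $Z$. For $b\in\{0,1\}$, let $y(Z,b)$ solve $\nabla\Gamma_Z(y)=(2b-1)\mu$.*

(a) *The point $y(Z,b)$ is interior to the region $Z'$ determined by*

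$$2Z'+o'=Qb+Z,\qquad o'\in\{0,1\}. \tag{8}$$

(b) *The bit $o'$ is a step function of a linear form in $(b,y(Z,b))$. This function has at most two jumps and is never evaluated at one.*

(c) *For each $b$, the map $Z\mapsto y(Z,b)$ is injective.*

(d) *If $q=3$, then $\kappa(\Gamma)\leqslant2\nu+3$. If $q=2$, then $\kappa(\Gamma)\leqslant3$ and the grouped observations are right-censored.*

**Proof.** Put $S=2\nu+2$. For $q=3$, take $I=(-1,1]$ and $\lambda=1/S$. For $q=2$, take $I=(0,\infty)$ and $\lambda=1/2$. Define linear forms $s_j$ in $(s_1,y_1,\dots,y_{j-1})$ by

$$s_{j+1}=-s_j+\frac{2}{1-\lambda}(s_j-y_j),\qquad j=1,\dots,\nu,$$

and consider, for $\eta>0$,

$$\frac12\sum_{j=1}^\nu\eta^j\Big\{(y_j-s_j)^2+\frac{1-\lambda}{\lambda}\operatorname{dist}(y_j,I)^2\Big\}. \tag{9}$$

Let $\Gamma(y)$ be (9) with $s_1=0$. For $s_1=(2b-1)S$, expression (9) equals $\Gamma(y)-(2b-1)\mu^\top y$ plus a constant. This defines $\mu$. The regions correspond to the digit vectors $\sigma\in\{0,\dots,q-1\}^\nu$.

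Fix $\sigma$ and $b$, and let $s_1=(2b-1)S$. If $\sigma_j\neq1$, let $\tau_j$ be the endpoint of $I$ selected by $\sigma_j$. Divide the normal equation for $y_j$ by $\eta^j$ and let $\eta\to0$. The limit system is triangular and nonsingular, and its solution satisfies

$$
\begin{array}{lll}
y_j=s_j, & s_{j+1}=-s_j & \text{if }\sigma_j=1,\\[2pt]
y_j=\tau_j+\lambda(s_j-\tau_j),\quad & s_{j+1}=s_j-2\tau_j\quad & \text{if }\sigma_j\neq1.
\end{array} \tag{10}
$$

There are finitely many pairs $(\sigma,b)$, and (a)–(c) are stable under small changes of the points $y(Z,b)$. It suffices to verify them for (10).

We have $4\leqslant|s_j|\leqslant4\nu$ for $j\leqslant\nu$, and $|s_{\nu+1}|\geqslant2$. The sign changes from $s_j$ to $s_{j+1}$ exactly when $\sigma_j=1$. Writing $b_j=[s_j>0]$, we get

$$b_1=b,\qquad b_{j+1}\equiv b_j+\sigma_j\pmod2. \tag{11}$$

Let $\sigma_j'$ be the digit of $y_j$.

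*Case $q=3$.* Here $|s_j|>1$, and $0<\lambda|s_j-\tau_j|<2$ when $\sigma_j\neq 1$. So no $y_j$ is an endpoint of $I$. By (10), the digits $0,1,2$ become $0,0,1$ if $b_j=0$, and $1,2,2$ if $b_j=1$. Together with (11), this says that

$$3b_j+\sigma_j=2\sigma_j'+b_{j+1},$$

which is one step of long division by 2. Put $Z=\sum_j\sigma_j3^{\nu-j}$. Multiplying by $3^{\nu-j}$ and summing gives (8), with $o'=[s_{\nu+1}>0]$. This proves (a) and (b).

*Case $q=2$.* Now $y_j\neq0$ and $\sigma_j'=b_j$. Define bits $\beta_1,\dots,\beta_\nu$ by the unitriangular system

$$\sigma_j\equiv\sum_{i=1}^j\binom{j-1}{i-1}\beta_i\pmod 2,$$

and put $Z=\sum_i\beta_i2^{\nu-i}$. With $\beta_0=b$, Pascal's rule and (11) give

$$b_j\equiv\sum_{i=0}^{j-1}\binom{j-1}{i}\beta_i\pmod2 .$$

Hence $\beta_i'=\beta_{i-1}$, which is (8) with $o'=\beta_\nu$. Since $\nu$ is a power of two, $b_{\nu+1}\equiv b+\beta_\nu$. Thus $s_1+s_{\nu+1}$ is $0$ if $o'=1$ and $\pm2S$ otherwise. This proves (a) and (b).

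In both cases, $b$ and $y$ determine all the $s_j$. As $s_j$ is not an endpoint of $I$, the pair $(s_j,y_j)$ determines $\sigma_j$ through (10). This proves (c).

Finally, use the coordinates $\eta^{j/2}y_j$. The covariates of the exact observations in (9) tend to the unit vectors as $\eta\to0$. Hence $\kappa(\Gamma)\to1/\lambda$, which gives (d). □

We call $\Gamma$ a *chain of length* $\nu$. A *network* consists of finitely many chains and finitely many *units*, each unit holding one bit. Every chain has its own *input unit*, whose bit plays the role of $b$. A configuration lists the regions $Z$ of the chains and the vector $u$ of all bits.

In one step, each chain produces $y(Z,b)$ and moves to $Z'$. With $y$ denoting the concatenation of these vectors, each unit $g$ takes the new value

$$u_g'=h_g(\alpha_g^\top u+\beta_g^\top y).$$

Here $h_g$ is a step function with values 0 and 1, never evaluated at a jump. We require $\beta_g=0$ for input units. The *cost* of the network is the total number of jumps of the $h_g$.

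**Lemma 4.** *Let a network have $U$ units, cost $C$ and chains of total length $n$. Assume that one of its trajectories has least eventual period $P$. For every $m\geqslant n+3U+2$, some forced system in $\mathbb R^m$ with $3C$ jumps has a regular orbit of period at least $P$. Its function $\Psi$ is the sum of the chain objectives and of $\frac12\|\cdot\|^2$ on the remaining $m-n-2$ coordinates.*

**Proof.** Recode the bits as $\pm1$, adjusting $\alpha_g$ and $h_g$ accordingly. Let $\rho>0$ be small.

- If $g$ is an input unit, put $\rho_g=1/\rho$. Let $\mu_g\in\mathbb R^n$ be the vector $\mu$ of its chain, extended by zeros.
- Otherwise, put $\rho_g=\rho$ and $\mu_g=\rho\beta_g$.

Choose vectors $\omega_{tg}\in\mathbb R^{m-n-2}$ such that

$$\omega_{t+1,g}^\top\,\omega_{tg'}=\rho_g(\alpha_g)_{g'}\qquad\text{for all }t,g,g'.$$

Because there are three phases, these conditions concern distinct unordered pairs of distinct vectors. They prescribe off-diagonal entries of a symmetric matrix of order $3U$. A large diagonal makes that matrix positive definite, so the vectors exist.

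In phase $t$, assign to unit $g$ the vector $x_{tg}=(0,\mu_g,\omega_{tg})$ and the step function $s\mapsto h_g(s/\rho_g)$. A state $d_k$ then determines a configuration, through its regions and the values $u_g$ of these functions. By (3),

$$d_{k+1}=\Big(0,\ y+O(\rho),\ \sum_gu_g\omega_{tg}\Big), \tag{12}$$

where $y$ is the vector produced by the network in that configuration. For both kinds of unit, it follows that

$$\rho_g^{-1}x_{t+1,g}^\top d_{k+1}=\alpha_g^\top u+\beta_g^\top y+O(\rho).$$

There are finitely many configurations. So, for small $\rho$, the state $d_{k+1}$ satisfies the regularity conditions and determines the next configuration of the network.

Start the orbit at the point (12) associated with the initial configuration. It reproduces the given trajectory, so its period is a multiple of $P$. □

A chain cannot simply retain its content, which is halved at every step. We will feed the remainder back into the chain, so that halving becomes a permutation. The content will then be incremented only at intervals that are multiples of the order of this permutation.

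**Lemma 5.** *Let $q\in\{2,3\}$, $n\geqslant1$ and $s=\lfloor\log_2n\rfloor$. Some network with chains of total length $n$ has a trajectory of least eventual period at least $q^n$. Its cost and its number of units are both at most $18s+27$.*

**Proof.** Let the chain lengths $\nu_1,\dots,\nu_h$ be $1,1,2,4,\dots,2^{s-1}$, followed by the powers of two in the binary expansion of $n-2^s$. For $s=0$ there is a single chain, of length 1. Then $\sum_i\nu_i=n$, $h\leqslant2s+1$ and

$$\nu_1=1,\qquad\nu_{i+1}\leqslant\nu_1+\dots+\nu_i. \tag{13}$$

Put $Q_i=q^{\nu_i}$ and $M_i=4Q_i-1$.

*The clock.* Take a ring of 15 units passing one token, at cost 15. Add a binary counter with bits $u_0,\dots,u_s$, updated by

$$u_j'=\Big[\,j\leqslant(j+1)u_j+\sum_{i<j}u_i\leqslant2j\,\Big].$$

This flips $u_j$ exactly when all lower bits are 1, at cost 2 per bit. Here and below, the jumps of functions of integers are placed at half-integers. The ring and the counter together record the time modulo $R=15\cdot2^{s+1}$. We divide time into *frames* of $R$ steps, numbered from 0.

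*The registers.* Register $i$ consists of chain $i$, its input unit $b_i$, a unit $o_i$ receiving the remainder in (8), and a carry unit $c_i$. It is controlled by a clearing unit $z_i$ and by test units $T_0,\dots,T_h$, through the rules

$$
\begin{aligned}
b_i'&=[\,o_i+c_i+2z_i=1\,],\\
c_i'&=[\,o_i+c_i+2T_{i-1}\geqslant2\,],\\
z_i'&=[\,2(T_i+\dots+T_h)+z_i-T_0\geqslant1\,].
\end{aligned}
$$

We set $T_i'=1$ exactly when the clock reads 0 and registers $1,\dots,i$ are in a joint state $\Sigma_i$, to be chosen later. For $T_0$ only the clock is tested. We say that $T_i$ *fires* in a frame if it equals 1 at time 1 of that frame.

Each test costs 2. Indeed, by Lemma 3(c), different states of the clock and these registers give different vectors of bits and chain responses $y(Z,b)$. A generic linear form is injective on this finite set, and two jumps isolate any one of its values.

The total cost is at most $15+2(s+1)+2+8h\leqslant18s+27$, and the same bound holds for the number of units. Initially the clock reads 0, and all other units and all $Z_i$ are zero.

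*One frame.* Fix a register, omit its index, and put

$$Y=Z+Q(b+2o+2c).$$

If $z=T_{i-1}=0$, then $o+c=b'+2c'$. Combined with (8), this gives

$$2Y'=Y+Mo'. \tag{14}$$

If instead $z=c=0$ and $T_{i-1}=1$, then $Y'$ is larger by $2Q$.

We claim that $c=0$ at the start of every frame. A carry can be created only at time 2. While it persists after that time, $b=0$. If $b=0$ from time 3 on, then $Z=0$ at time $2\nu+3$, $o=0$ one step later, and $c=0$ at time $2\nu+5\leqslant R$. This proves the claim.

The unit $z$ equals 1 at times $2,\dots,R+1$ if some $T_j$ with $j\geqslant i$ fires, and equals 0 at those times otherwise. In the first case, the preceding argument shows that the register is zero at the end of the frame. The value $z=1$ at the first two times of the next frame then has no effect.

Consequently, a frame resets register $i$ to zero if some $T_j$ with $j\geqslant i$ fires. Otherwise it acts by

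$$Y_i\longmapsto2^{-R}Y_i+\delta_i\,[T_{i-1}\text{ fires}]\pmod{M_i}, \tag{15}$$

where $\delta_i=2^{3-R}Q_i$ is invertible modulo $M_i$.

*The tests.* Let $\pi_i$ be the order of $2^R$ modulo $M_i$, and put $\pi_{h+1}=1$. Since $M_1\in\{7,11\}$ and $30\mid R$, we have $\pi_1=1$. Since $R$ is even, Euler's theorem gives

$$\pi_i\leqslant\varphi(M_i)/2<2Q_i\qquad(i\leqslant h). \tag{16}$$

We choose the $\Sigma_i$ successively, together with integers $P_i$ having the following properties:

- $P_i\geqslant Q_1\cdots Q_i$ and $\pi_{i+1}\mid P_i$;
- when $T_{i+1},\dots,T_h$ are held at zero, $T_i$ fires exactly in frames $P_i-1,\,2P_i-1,\dots$.

For $i=0$, take $P_0=1$.

Suppose that this has been done for $i-1$, and hold $T_i,\dots,T_h$ at zero. By (15), $Y_i\equiv j\delta_i$ at the start of frame $jP_{i-1}$. It follows that the joint states of registers $1,\dots,i$ at the starts of the first $P_{i-1}M_i$ frames are distinct. For if two coincided, they would have the same future. The firings of $T_{i-1}$ would make the difference of their frame numbers a multiple of $P_{i-1}$, and the values of $Y_i$ would then make it a multiple of $P_{i-1}M_i$.

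By (13) and (16),

$$P_{i-1}M_i\geqslant2Q_1\cdots Q_i\geqslant\pi_{i+1}.$$

Let $P_i$ be the largest multiple of $\pi_{i+1}$ not exceeding $P_{i-1}M_i$. Then $P_i\geqslant P_{i-1}M_i/2\geqslant Q_1\cdots Q_i$. Let $\Sigma_i$ be the joint state at the start of frame $P_i-1$. Once enabled, $T_i$ fires for the first time in that frame. It resets registers $1,\dots,i$, whose evolution then repeats. This completes the induction.

In the complete network, $T_h$ equals 1 exactly once every $RP_h$ steps. The least eventual period is therefore at least $P_h\geqslant q^n$. □

**Theorem 3.** *Let $m\geqslant w\geqslant600$ and $q\in\{2,3\}$. Some sample with $m$ parameters and $w$ grouped observations has a run of length at least*

$$q^{\,w-54\log_2w-92}.$$

*For $q=3$, it satisfies $\kappa\leqslant2w+C_0$. For $q=2$, all its grouped observations are right-censored and $\kappa\leqslant C_0+3$.*

**Proof.** Put $n=w-54\lfloor\log_2w\rfloor-92$, which is positive for $w\geqslant600$. Take the network of Lemma 5, with $U$ units and cost $C$. Then

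$$n+3U+2\leqslant w\leqslant m,\qquad n+3C+11\leqslant n+54s+92\leqslant w.$$

Lemma 4 and Theorem 1 give a run of length greater than $q^n$. The remaining assertions follow from Lemma 3(d) and Theorem 1. □

**Remarks.** (i) The linear parts of the modal iteration are self-adjoint for the inner product defined by $X^\top X$, with eigenvalues in $[0,1-1/\kappa]$. By the gluing argument of [12, Lemma 1], each step multiplies $\|X(a-\hat a)\|$ by at most $1-1/\kappa$. On our right-censored samples, that iteration thus reduces the error by a factor $\delta$ in $O(\log(1/\delta))$ steps, from any initial point. On the ternary samples it needs $O(w\log(1/\delta))$ steps. The long runs therefore occur on problems where the original procedure of [12] converges quickly.

(ii) Under right censoring, let $X_g$ contain the grouped rows of $X$, and let $a^{ng}$ be the least squares fit to the exact observations. At an iterate $a=a_{k+1}$, put $\phi_i=l_i-x_i^\top a$ if the $i$th digit of $a_k$ is 0, and $\phi_i=0$ otherwise. The normal equations give

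$$\phi+X_ga-l=(I+X_gE^{-1}X_g^\top)\phi+X_ga^{ng}-l .$$

This vector is complementary to $\phi$, and the new digits record which of the two is smaller in each coordinate. This is the Newton-min rule, for a symmetric matrix with spectrum in $[1,\kappa]$. By Theorem 3, that rule can pass through $2^{w-O(\log w)}$ of the $2^w$ complementary bases of a symmetric positive definite problem of bounded condition number.

## 6. A numerical illustration

The ternary memory can be followed by hand. Take $q=\nu=3$, so that $S=8$, $\lambda=1/8$ and $Q=27$. Close the chain with a remainder unit $o$ and an input unit obeying $b'=o$. By (14), each step halves $Y=Z+27(b+2o)$ modulo 107.

Table 1 shows the first steps from $Y=1$, computed from the limit equations (10). The digits in each row record the position of the preceding vector $y$ relative to $(-1,1]$.

Table 1
First steps of a chain of three interval-censored observations

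| Step | Digits | $b$ | $o$ | $Y$ | $8y$ |
|---|---|---|---|---|---|
| 0 | 001 | 0 | 0 | 1 | $(-15,-13,-32)$ |
| 1 | 000 | 0 | 1 | 54 | $(-15,-13,-11)$ |
| 2 | 000 | 1 | 0 | 27 | $(1,3,5)$ |
| 3 | 111 | 0 | 1 | 67 | $(-64,64,-64)$ |
| 4 | 020 | 1 | 1 | 87 | $(1,17,1)$ |
| 5 | 121 | 1 | 1 | 97 | $(64,-1,-80)$ |
| 6 | 210 | 1 | 1 | 102 | $(15,48,-13)$ |

Since 2 is a primitive root modulo 107, this network passes through 106 of its 108 configurations. For a chain of length $\nu$, the period of the same loop is the order of 2 modulo $4\cdot3^\nu-1$. The nested counter of Lemma 5 avoids the need for any lower bound on that order.

## 7. Concluding remarks

We have shown that counting regions gives the correct worst-case growth rate for the alternative algorithm of [12]. The count is sharp up to a constant factor for each fixed number $m\geqslant2$ of parameters. For $m\geqslant w$, the bound $3^w$, or $2^w$ under right censoring, is sharp up to a polynomial factor. No restart rule can improve these rates, because our runs never restart.

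The samples contain observations of very different scales, and the initial point is chosen together with the sample. The theorems therefore make no claim about typical data. They also concern unit steps only, and do not cover versions with a line search.

We do not know whether the polynomial loss in Theorem 3 is necessary. Suppose that the order of 2 modulo $4\cdot3^\nu-1$ exceeds a fixed positive multiple of $3^\nu$ for infinitely many $\nu$. Then the loop of Section 6, with Lemma 4 and Theorem 1, gives runs of length $\Omega(3^w)$ for the corresponding values $w=\nu+20$.
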